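\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}

\def\Pr{\mathbb{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Exact Lower Bounds on the Probability that a Polynomial Exceeds its Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For every $d$, we determine the smallest probability with which a polynomial of
degree $d$ in any number of Gaussian variables can exceed its mean. We also
solve this problem for convex bodies of each dimension $n\ge2$ and for
log-concave distributions, which extends Gr\"unbaum's inequality from linear
functions to all degrees. The constants are explicit in terms of the largest
zeros of Hermite, Jacobi and Laguerre polynomials. The Gaussian constant is also
the optimal limit for polynomials of Bernoulli trials with small influences.
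\end{abstract}

\section{Motivation}

This paper determines how rarely a polynomial of a random vector can exceed its
expected value. For a linear function of a Gaussian vector the probability is
$\frac12$, by symmetry. A polynomial of higher degree can be strongly skewed,
however, and taking more variables does not remove the skew. For example, if $Z$
is standard normal, then $Z^4-3Z^2$ has mean zero but is positive only about
$8\%$ of the time. We will see that no polynomial of degree four, in any number
of Gaussian variables, does worse.

Our starting point is the theorem of Greenberg and Mohri \cite{GM} that a
binomial variable whose mean is larger than one reaches that mean with
probability more than $\frac14$. They needed it for the symmetrization step of
learning theory. In its simplest form, that step says that if
$\Pr[f(X)\ge\E f(X)]\ge c$ for all $f$ in a countable class, and $X'$ is an
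independent copy of $X$, then
\begin{equation*}
\Pr\Big[\sup_f\big(\E f(X)-f(X)\big)>\e\Big]
\le\frac1c\,\Pr\Big[\sup_f\big(f(X')-f(X)\big)>\e\Big].
\end{equation*}
Further tight results have since been found for binomials \cite{Pinelis} and for
weighted Bernoulli sums \cite{MS,Liu}. These all concern linear statistics.

For polynomials of degree $d$, such bounds are used in the analysis of
approximation algorithms \cite{AGK} and of semidefinite relaxations \cite{HLNZ}.
The general results rest on comparisons of moments. Hypercontractivity gives the
bound $\frac14e^{-2d}$ for random signs, and hence for Gaussian variables
\cite[Theorem 9.24]{OD}. Eskenazis and Ivanisvili \cite{EI} improved the
underlying comparison, which replaces $e$ by $2.69076$; see \cite{IX} for later
work on that constant. For indefinite Gaussian quadratic forms, He, Luo, Nie and
Zhang \cite{HLNZ} obtained $\frac3{100}$, while Sz\'ekely and Bakirov \cite{SB}
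found extremal probabilities for positive semidefinite forms. For convex bodies
and log-concave distributions, the tight bound in degree one is Gr\"unbaum's
inequality \cite{Grunbaum}. In higher degrees, a positive bound depending only
on $d$ is known, see \cite{AK}.

Exact answers for all degrees have been found for some problems in one variable.
Babenko \cite{Babenko} treated trigonometric polynomials. Arestov and Raevskaya
\cite{AR} treated a class of weights on an interval that includes the Jacobi
weights with non-positive exponents. The idea of using quadrature formulas for
this problem comes from that literature. We know of no earlier exact result in
degree three or more for the multivariate distributions considered here.

Section~\ref{sec:main} defines the constants and states the theorems.
Section~\ref{sec:proof} proves them and derives two corollaries, one of which
returns to Bernoulli trials.

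\section{Main results}
\label{sec:main}

All polynomials are real and $d$ is a positive integer. We write $\varphi$ and
$\Phi$ for the density and distribution function of a standard normal variable
$Z$, and $H_k$ for the monic Hermite polynomials, which are orthogonal with
respect to $\varphi$.

\begin{definition}
\emph{Let $z_d$ be the largest zero of $H_{\lfloor d/2\rfloor+1}$, and set}
\begin{equation*}
\gamma_d=\begin{cases}\Phi(-z_d)&\text{if $d$ is odd,}\\
2\,\Phi(-z_d)&\text{if $d$ is even.}\end{cases}
\end{equation*}
\end{definition}

\begin{theorem}
\label{th:gauss}
Let $X$ be a Gaussian vector of any dimension, and let $f$ be a polynomial of
degree at most $d$ such that $f(X)$ is not almost surely constant. Then
\begin{equation}
\Pr\big[f(X)>\E f(X)\big]\ge\gamma_d .
\end{equation}
For every $d$, equality holds for some polynomial in one variable.
\end{theorem}

Thus additional Gaussian variables never make it harder to exceed the mean than
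it can already be with one. Applying the theorem to $-f$ shows that the
probability is also at most $1-\gamma_d$. Our second theorem assumes only
convexity.

\begin{definition}
\label{def:convex}
\emph{Write $d=2k-1+\alpha$ with $\alpha\in\{0,1\}$. Let $x_{n,d}$ be the
largest zero of the orthogonal polynomial of degree $k$ for the weight
$y^\alpha(1-y)^{n-1}$ on $[0,1]$. Let $\lambda_d$ be the corresponding zero for
the weight $y^\alpha e^{-y}$ on $[0,\infty)$.}
\end{definition}

\begin{theorem}
\label{th:convex}
Let $f$ be a non-constant polynomial of degree at most $d$ on $\Rset^n$. If
$n\ge2$ and $X$ is uniformly distributed on a convex body in $\Rset^n$, then
\begin{equation}
\label{eq:body}
\Pr\big[f(X)>\E f(X)\big]\ge(1-x_{n,d})^n .
\end{equation}
If $n\ge1$ and $X$ has a log-concave density on $\Rset^n$, then
\begin{equation}
\label{eq:lc}
\Pr\big[f(X)>\E f(X)\big]\ge e^{-\lambda_d}.
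\end{equation}
For every $d$, the first bound is attained on each cone and the second by the
exponential distribution.
\end{theorem}

For $d=1$ these are Gr\"unbaum's constants $(\frac n{n+1})^n$ and $e^{-1}$. For
$d=2$ they are $(\frac n{n+2})^n$ and $e^{-2}$. In particular, a non-constant
quadratic function on a planar convex body is above its average on at least a
quarter of the area. Table~\ref{tab} gives more values. For large $d$, the
classical estimates of extreme zeros \cite[Section 6.32]{Szego} give
$\log\gamma_d=-d+\Theta(d^{1/3})$ and $\lambda_d=2d-\Theta(d^{1/3})$.

\begin{table}[t]
\centering
\caption{The smallest probability of exceeding the mean, to three significant
digits.}
\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcccccc}
\hline
degree $d$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
Gaussian & 0.500 & 0.317 & 0.159 & 0.0833 & 0.0416 & 0.0196\\
planar convex body & 0.444 & 0.250 & 0.126 & 0.0764 & 0.0451 & 0.0298\\
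log-concave & 0.368 & 0.135 & 0.0329 & 0.00881 & 0.00185 & 0.000427\\
\hline
\end{tabular}
\end{table}

\section{Proof}
\label{sec:proof}

Theorem~\ref{th:gauss} follows from three lemmas. The first removes the
dimension, the second turns a moving quadrature formula into a lower bound, and
the third evaluates that bound. Theorem~\ref{th:convex} uses the second lemma
again, together with three more.

The usual localization lemma \cite{LS} is not enough for
Theorem~\ref{th:gauss}. It produces truncated Gaussian laws, which can be
arbitrarily close in shape to an exponential law. We need a reduction to
untruncated Gaussian laws on lines. The perturbation used below is a single step
of Eldan's stochastic localization \cite{Eldan}. The idea of steering that
process so as to preserve a constraint appears in Klartag \cite{Klartag}.

\begin{lemma}
\label{lem:line}
Let $G$ be a standard Gaussian vector in $\Rset^n$. Let
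$f\colon\Rset^n\to\Rset$ be continuous and of polynomial growth, with
$\E f(G)=0$, and let $h\colon\Rset^n\to[0,1]$ be continuous. For every $\eta>0$
there are $a,b\in\Rset^n$ such that
\begin{equation*}
\E f(a+Zb)=0\qquad\text{and}\qquad\E h(a+Zb)\le\E h(G)+\eta .
\end{equation*}
\end{lemma}

\begin{proof}
For $a\in\Rset^n$ and a positive semidefinite matrix $\Sigma$, let
$u_f(a,\Sigma)$ and $u_h(a,\Sigma)$ be the expectations of $f$ and $h$ under
$N(a,\Sigma)$. Both are continuous. With $\e=\frac\eta{2n}$ and $M\ge1$, define
\begin{equation*}
W_M(a,\Sigma)=u_h(a,\Sigma)+M\,u_f(a,\Sigma)^2+\e\big(|a|^2+2\tr\Sigma\big).
\end{equation*}
This function has compact sublevel sets, so it attains its minimum. We claim
that $\Sigma$ has rank at most one at any minimizer $(a,\Sigma)$.

Suppose that the rank is at least two. Let $X\sim N(a,\Sigma)$, and let
$\Sigma^+$ be the pseudo-inverse of $\Sigma$. Choose a vector $e\ne0$ in the
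range of $\Sigma$ that is orthogonal to $\Sigma^+\E[(X-a)f(X)]$, and short
enough that $\Sigma-ee^\top$ is positive semidefinite. We may write $X=Y+Ze$,
where $Y\sim N(a,\Sigma-ee^\top)$ is independent of $Z$. Since
$\E[Z\mid X]=\langle e,\Sigma^+(X-a)\rangle$, the choice of $e$ gives
$\E[Zf(X)]=0$.

For $|s|\le\frac12$, replacing $Z$ by an $N(s,1-s^2)$ variable changes the law
of $X$ to $N(a+se,\Sigma-s^2ee^\top)$. The density $\varphi_s$ of $N(s,1-s^2)$
has first and second derivatives in $s$ equal to $z\varphi(z)$ and $0$ at $s=0$.
Its third derivative is $O(e^{-z^2/4})$, uniformly for $|s|\le\frac12$. Hence
\begin{equation*}
\varphi_s(z)=(1+sz)\varphi(z)+O\big(|s|^3e^{-z^2/4}\big).
\end{equation*}
It follows that $u_f$ changes by $O(|s|^3)$ and that $u_h$ changes by
$s\E[Zh(X)]+O(|s|^3)$. Also, $|a|^2+2\tr\Sigma$ changes by
$2s\langle a,e\rangle-s^2|e|^2$. Thus, for some constant $\beta$,
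\begin{equation*}
W_M(a+se,\Sigma-s^2ee^\top)=W_M(a,\Sigma)+\beta s-\e|e|^2s^2+O(|s|^3).
\end{equation*}
Taking a small $s\ne0$ with $\beta s\le0$ contradicts minimality. This proves
the claim.

There are therefore $a_M,b_M\in\Rset^n$ with
\begin{equation*}
W_M(a_M,b_Mb_M^\top)\le W_M(0,I)=\E h(G)+\eta .
\end{equation*}
As $M\to\infty$, the pairs $(a_M,b_M)$ stay bounded and
$u_f(a_M,b_Mb_M^\top)\to0$. Any limit point has the required properties.\qed
\end{proof}

We turn to one variable. Let $v$ be a positive weight on an interval, with
finite moments and monic orthogonal polynomials $P_0,P_1,\ldots$ Fix $k\ge1$ and
put $R=P_k/P_{k-1}$. The zeros $\xi_1<\cdots<\xi_{k-1}$ of $P_{k-1}$ interlace
those of $P_k$ \cite[Section 3.3]{Szego}, so
\begin{equation*}
R(y)=y-c_0-\sum_{j=1}^{k-1}\frac{c_j}{y-\xi_j},\qquad c_1,\ldots,c_{k-1}>0 .
\end{equation*}
Thus $R'\ge1$, and $R$ maps each of the $k$ components of
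$\Rset\setminus\{\xi_1,\ldots,\xi_{k-1}\}$ onto $\Rset$. It is concave on the
rightmost component. For $t\in\Rset$, we call the solutions
$y_1(t)<\cdots<y_k(t)$ of $R(y)=t$ the \emph{nodes}. They are the zeros of
$P_k-tP_{k-1}$. As functions of $t$ they are smooth, have disjoint ranges, and
satisfy $0<y_i'\le1$.

\begin{lemma}
\label{lem:quad}
Let $g$ be a polynomial of degree at most $2k-1$ with $\int gv=0$. Let $\theta$
be its coefficient of $y^{2k-1}$, and let $J$ be an interval such that
$t\theta\ge0$ for all $t\in J$. For a probability density $w$ on $\Rset$, define
$\psi_i(t)=w(y_i(t))\,y_i'(t)$. Then
\begin{equation*}
\int_{\{g\ge0\}}w(y)\,dy\ \ge\ \int_J\min_{1\le i\le k}\psi_i(t)\,dt .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $t$. Let $L_1,\ldots,L_k$ be the Lagrange basis for the nodes, and put
$\Lambda_i=\int L_iv$. Division with remainder gives
$g=(P_k-tP_{k-1})Q+\sum_ig(y_i)L_i$, where $Q$ has degree at most $k-1$ and its
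coefficient of $y^{k-1}$ is $\theta$. By orthogonality,
\begin{equation*}
\sum_{i=1}^k\Lambda_i\,g(y_i)=\int gv+t\theta\int P_{k-1}^2v .
\end{equation*}
This identity is valid for every polynomial of degree at most $2k-1$, and
applied to $L_i^2$ it shows that $\Lambda_i>0$. For our $g$ and $t\in J$ the
right-hand side is non-negative, so $g(y_i(t))\ge0$ for at least one $i$. As the
nodes have disjoint ranges, a change of variables gives
\begin{equation*}
\int_{\{g\ge0\}}w\ \ge\ \sum_{i=1}^k\int_J1_{\{g(y_i(t))\ge0\}}\,\psi_i(t)\,dt
\ \ge\ \int_J\min_i\psi_i(t)\,dt ,
\end{equation*}
which is the assertion.\qed
\end{proof}

The quantity $\psi_i$ is the rate at which the $i$th node sweeps out
probability. In both applications we show that, for $t\ge0$, this rate is lowest
at the largest node.

\begin{lemma}
\label{lem:hermite}
If $g$ is a polynomial of degree at most $d$ with $\E g(Z)=0$, then
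$\Pr[g(Z)\ge0]\ge\gamma_d$.
\end{lemma}

\begin{proof}
Take $v=w=\varphi$ and $k=\lfloor d/2\rfloor+1$. The identities $H_k'=kH_{k-1}$
and $H_{k-1}'=yH_{k-1}-H_k$ give $R'=k+R^2-yR$. Therefore
\begin{equation}
\label{eq:speed}
y_i'=\frac1{k+t^2-ty_i},
\end{equation}
and
\begin{equation}
\label{eq:hermite}
(\log\psi_i)'=-y_iy_i'-(2t-y_i-ty_i')\,y_i'=-t\,y_i'(2-y_i').
\end{equation}
Let $t\ge0$. By \eqref{eq:speed} we have $0<y_i'\le y_k'\le1$, so
\eqref{eq:hermite} shows that $\psi_k/\psi_i$ is non-increasing. The zeros of
$H_k$ lie in $[-z_d,z_d]$, so
$\psi_i(0)=\varphi(y_i(0))/k\ge\varphi(z_d)/k=\psi_k(0)$. Hence
$\psi_k\le\psi_i$ on $[0,\infty)$ for all $i$, and
\begin{equation*}
\int_0^\infty\min_i\psi_i(t)\,dt=\int_{z_d}^\infty\varphi(y)\,dy=\Phi(-z_d).
\end{equation*}

If $d=2k-1$, we may assume $\theta\ge0$, after replacing $g(y)$ by $g(-y)$ if
necessary. Lemma~\ref{lem:quad} with $J=[0,\infty)$ then gives the result. If
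$d=2k-2$, then $\theta=0$ and we may take $J=\Rset$. Since $R$ is odd,
$\min_i\psi_i$ is even, and we obtain $2\Phi(-z_d)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:gauss}]
Every Gaussian vector is an affine image of a standard one, so we may assume
that $X=G$ is standard, that $f$ is non-constant, and that $\E f(G)=0$. For
$\delta>0$, apply Lemma~\ref{lem:line} with $h=\min\{1,(1+f/\delta)_+\}$. The
polynomial $g(y)=f(a+yb)$ has degree at most $d$ and $\E g(Z)=0$. By
Lemma~\ref{lem:hermite},
\begin{equation*}
\E h(G)+\eta\ge\E h(a+Zb)\ge\Pr[g(Z)\ge0]\ge\gamma_d .
\end{equation*}
Letting $\eta$ and $\delta$ tend to zero gives $\Pr[f(G)\ge0]\ge\gamma_d$. The
zero set of $f$ has measure zero, so the inequality follows.

For equality, let $k=\lfloor d/2\rfloor+1$ and take
\begin{equation}
\label{eq:extremal}
g_d(y)=\frac{H_k(y)^2}{y-z_d}\quad(d\text{ odd}),\qquad
g_d(y)=\frac{H_k(y)^2}{y^2-z_d^2}\quad(d\text{ even}).
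\end{equation}
This polynomial has degree $d$. It is the product of $H_k$ and a polynomial of
degree less than $k$, so $\E g_d(Z)=0$. It is positive exactly when $y>z_d$ in
the first case and when $|y|>z_d$ in the second.\qed
\end{proof}

For Theorem~\ref{th:convex}, fix $n\ge2$ and let $k$ and $\alpha$ be as in
Definition~\ref{def:convex}. From now on $P_j$, $R$ and the nodes refer to the
weight $v=y^\alpha(1-y)^{n-1}$ on $[0,1]$. We write $\widetilde P_k$ for the
monic orthogonal polynomial of degree $k$ with $n-1$ in place of $n$, and set
\begin{equation*}
\mu=2k+\alpha+n-2,\qquad t_1=R(1),\qquad t_0=t_1-\frac{n-1}\mu .
\end{equation*}
Observe that $\mu\ge n$. The next lemma provides the analogue of
\eqref{eq:speed}.

\begin{lemma}
\label{lem:riccati}
We have $t_0>0$ and $\widetilde P_k=P_k-t_0P_{k-1}$. Moreover,
$y(1-y)R'(y)=S(R(y),y)$, where
\begin{equation*}
S(t,y)=T(t)+(\mu+1)\,t\,(1-y),\qquad T(t)=\mu(t-t_0)(t-t_1).
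\end{equation*}
\end{lemma}

\begin{proof}
Write $(x)_j=x(x+1)\cdots(x+j-1)$. The standard formulas for Jacobi polynomials
\cite[Chapter IV]{Szego} give
\begin{equation}
\label{eq:values}
P_j(1)=\frac{(n)_j}{(j+\alpha+n)_j},\qquad
\frac{P_j'(1)}{P_j(1)}=\frac{j(j+\alpha+n)}n .
\end{equation}
Consequently
\begin{equation*}
t_1=\frac{(k+n-1)(k+\alpha+n-1)}{\mu(\mu+1)},\quad
t_0=\frac{k(k+\alpha)}{\mu(\mu+1)}>0,\quad
R'(1)=\frac{\mu+1}n\,t_1 .
\end{equation*}
Let $\mathcal V$ be the span of $P_k$ and $P_{k-1}$. It consists of the
polynomials of degree at most $k$ that are $v$-orthogonal to $y^j$ for
$0\le j\le k-2$. Since $\widetilde P_k$ is orthogonal to $(1-y)y^j$ for the
weight $v/(1-y)$, it lies in $\mathcal V$, so $\widetilde P_k=P_k-tP_{k-1}$ for
some $t$. Evaluating at $1$ and using \eqref{eq:values} gives
$t_1-t=\widetilde P_k(1)/P_{k-1}(1)=(n-1)/\mu$. Thus $t=t_0$.

Put $\sigma=y(1-y)$. For any polynomial $P$, integration by parts gives
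\begin{equation*}
\int_0^1\sigma P'\,y^j\,v
=\int_0^1P\,\big((j+\alpha+n+1)y^{j+1}-(j+\alpha+1)y^j\big)\,v .
\end{equation*}
It follows that $\sigma P_k'+kyP_k$ and $\sigma P_{k-1}'-(\mu-k+1)yP_{k-1}$ lie
in $\mathcal V$. The second has leading term $-\mu y^k$. Hence, for some
constants $A,B,C$,
\begin{equation*}
\sigma P_k'=(A-ky)P_k+BP_{k-1},\qquad
\sigma P_{k-1}'=\big(C+(\mu-k+1)y\big)P_{k-1}-\mu P_k .
\end{equation*}
The quotient rule now gives $\sigma R'=T(R)+(\mu+1)R(1-y)$ for some quadratic
$T$ with leading coefficient $\mu$. Setting $y=1$ shows that $T(t_1)=0$.
Differentiating at $y=1$ gives $-R'(1)=T'(t_1)R'(1)-(\mu+1)t_1$, so
$T'(t_1)=n-1$. The other zero of $T$ is therefore $t_0$.\qed
\end{proof}

We can now treat the height of a uniform point in a cone. The comparison of the
nodes is made by induction on the dimension.

\begin{lemma}
\label{lem:cone}
Let $Y$ have density $w=n(1-y)^{n-1}$ on $[0,1]$. If $g$ has degree $2k-1$,
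positive leading coefficient and $\E[Y^\alpha g(Y)]=0$, then
$\Pr[g(Y)\ge0]\ge(1-x_{n,d})^n$.
\end{lemma}

\begin{proof}
For $t\in J=[0,t_1)$ all nodes lie in $(0,1)$, and $y_k$ runs from $x_{n,d}$ to
$1$. Thus $\int_J\psi_k=(1-x_{n,d})^n$, and by Lemma~\ref{lem:quad} it is enough
to prove that
\begin{equation}
\label{eq:slowest}
\psi_k\le\psi_i\quad\text{on $J$, for all $i$.}
\end{equation}

Write $S_i=S(t,y_i)$ and $S_0=S(t,0)$. By Lemma~\ref{lem:riccati},
\begin{equation}
\label{eq:psi}
y_i'=\frac{y_i(1-y_i)}{S_i},\qquad\psi_i=\frac{n\,y_i(1-y_i)^n}{S_i}.
\end{equation}
In particular $S_0\ge S_1\ge\cdots\ge S_k>0$ on $J$. Define
\begin{equation*}
D=\mu(t-t_0),\qquad
s_i=\frac{(t_1-t)\,y_i}{S_i}=\frac{(t_1-t)\,y_i'}{1-y_i}.
\end{equation*}
Then $0<s_1\le\cdots\le s_k$. The concavity of $R$ on $[y_k,1]$ gives
$t_1-t\le R'(y_k)(1-y_k)$, that is, $s_k\le1$.

The definitions yield $T'(t)=2D-(n-1)$ and $T(t)y_i/S_i=-Ds_i$. Combining the
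latter with the formula for $S$, we get
\begin{equation}
\label{eq:three}
(\mu+1)t\,y_i'=y_i+Ds_i,\quad
\frac{S_0(1-y_i)}{S_i}=1+Ds_i,\quad
\frac{S_0}{S_i}=1+\frac{(\mu+1)t}{t_1-t}\,s_i .
\end{equation}
Differentiating \eqref{eq:psi} and using the first identity in
\eqref{eq:three},
\begin{align*}
S_i\,(\log\psi_i)'&=1-(n+1)y_i-T'(t)-(\mu+1)(1-y_i)+(\mu+1)t\,y_i'\\
&=-(\mu-n+1)(1-y_i)-D(2-s_i).
\end{align*}
Multiplying by $-S_0/S_i$ and using the other two identities,
\begin{equation*}
-S_0\,(\log\psi_i)'=\mu-n+1+2D
+D\left[(\mu-n)s_i+\frac{(\mu+1)t}{t_1-t}\,s_i(2-s_i)\right].
\end{equation*}
On the right, only the bracket depends on $i$, and it is a non-decreasing
function of $s_i\in[0,1]$. Since $D$ has the sign of $t-t_0$, the ratio
$\psi_k/\psi_i$ is non-decreasing on $[0,t_0]$ and non-increasing on
$[t_0,t_1)$. So \eqref{eq:slowest} holds as soon as it holds at $t_0$.

For $N\ge1$, with $k$ and $\alpha$ fixed, consider the following statement.
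\begin{quote}
$(*_N)$\quad Among the zeros of the orthogonal polynomial of degree $k$ for the
weight $y^\alpha(1-y)^{N-1}$, the largest one minimizes $y(1-y)^N$.
\end{quote}
At $t=t_0$, the nodes are the zeros of $\widetilde P_k$ and
$S_i=(\mu+1)t_0(1-y_i)$. Hence \eqref{eq:slowest} at $t_0$ is exactly
$(*_{n-1})$. At $t=0$, the nodes are the zeros of $P_k$ and $S_i$ does not
depend on $i$. Hence \eqref{eq:slowest} at $0$ is exactly $(*_n)$. We have
shown, for every $n\ge2$, that $(*_{n-1})$ implies \eqref{eq:slowest}, which in
turn implies $(*_n)$.

It remains to check $(*_1)$. Let $\zeta_1<\cdots<\zeta_k$ be the zeros for the
weight $y^\alpha$ on $[0,1]$. If $\alpha=0$, then $\zeta_1+\zeta_k=1$ by
symmetry. By Markov's theorem, multiplying a weight by an increasing function
moves every zero to the right \cite[Theorem 6.12.2]{Szego}, so
$\zeta_1+\zeta_k\ge1$ if $\alpha=1$. In both cases
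\begin{equation*}
\zeta_i(1-\zeta_i)-\zeta_k(1-\zeta_k)=(\zeta_k-\zeta_i)(\zeta_i+\zeta_k-1)\ge0,
\end{equation*}
which is $(*_1)$.\qed
\end{proof}

The last lemma shows that cones are the worst case. By a \emph{needle} we mean a
probability density $\ell^{n-1}$ on a compact interval, with $\ell$ affine and
non-negative. We use the localization lemma of Lov\'asz and Simonovits \cite{LS}
in the following form. If $g_1,g_2$ are continuous on a convex body
$K\subset\Rset^n$ and have positive integrals over $K$, then there are
$a,b\in K$ and a variable $Y$ whose density is a needle on $[0,1]$, such that
\begin{equation*}
\E g_j\big(a+Y(b-a)\big)>0,\qquad j=1,2 .
\end{equation*}
The original statement is for lower semicontinuous integrable functions on
$\Rset^n$, and this form follows by applying it to
$g_j^+1_{\mathrm{int}\,K}-g_j^-1_K$. The sign condition in Step 2 below is that
of Fradelizi and Gu\'edon \cite{FG}, and Step 4 adapts Gr\"unbaum's comparison
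with a cone.

\begin{lemma}
\label{lem:body}
Inequality \eqref{eq:body} holds for every convex body in $\Rset^n$ and every
non-constant polynomial of degree at most $d$.
\end{lemma}

\begin{proof}
Let $c$ be the infimum of $\Pr[f(Y)>\E f(Y)]$ over all $Y$ with a needle density
and all non-constant $f$ of degree at most $d$ in one variable. It is attained.
Indeed, we may take the interval to be $[0,1]$, and normalize $f$ so that
$f(0)=0$ and its coefficient vector has length one. The pairs $(\ell,f)$ then
form a compact set, on which the probability is continuous by dominated
convergence.

\smallskip\noindent
\emph{Step 1: the bound $c$ holds for convex bodies.}
Let $X$ be uniform on $K$, and let $f$ be non-constant with $\E f(X)=0$. Suppose
that $\Pr[f(X)>0]<c$. As the zero set of $f$ is null, there are $\delta>0$ and a
continuous $\chi\colon\Rset\to[0,1]$, equal to $1$ on $[-\delta,\infty)$, with
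$\E\chi(f(X))<c$. Apply localization to $f+\delta$ and $c-\chi(f)$. The
polynomial $g(y)=f(a+y(b-a))$ satisfies $\E g(Y)>-\delta$ and
$\Pr[g(Y)\ge-\delta]<c$. Hence $\Pr[g(Y)\ge\E g(Y)]<c$, which is impossible
whether or not $g$ is constant.

We record a consequence. Let $Y$ have density $\rho^{n-1}$ on a compact
interval, with $\rho$ continuous, concave and non-negative. Then $Y$ is the
first coordinate of a uniform point in the convex body
$\{(y,z):|z|\le\rho(y)\}\subset\Rset^n$. For non-constant $g$ of degree at most
$d$, it follows that
\begin{equation}
\label{eq:strict}
\E g(Y)>0\quad\Longrightarrow\quad\Pr[g(Y)>0]>c .
\end{equation}
The inequality is strict because, by continuity of $g$, the event
$0<g(Y)<\E g(Y)$ has positive probability.

\smallskip\noindent
\emph{Step 2: choice of an extremal pair.}
It remains to show that $c\ge(1-x_{n,d})^n$. Call a needle $w$ and a
non-constant $f$ of degree at most $d$ an \emph{extremal pair} if $\int fw=0$
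and $\int_{\{f>0\}}w=c$. For such a pair, $F(y)=\int_{-\infty}^yfw$ has finitely
many zeros in the supporting interval, by Rolle's theorem. They cut it into
subintervals on each of which $f$ has conditional mean zero. The conditional
probabilities of $\{f>0\}$ are all at least $c$ and average to $c$, so they all
equal $c$.

Restrict to one subinterval and make an affine change of variable, reversing the
direction if necessary. We obtain an extremal pair of the same degree with
\begin{equation}
\label{eq:sign}
w=\ell^{n-1}\text{ on }[0,1],\qquad F(0)=F(1)=0,\qquad F<0\text{ on }(0,1).
\end{equation}
In particular, $f$ is negative just to the right of $0$ and positive just to the
left of $1$.

\smallskip\noindent
\emph{Step 3: $f$ has $d$ roots in $[0,1)$, counted with multiplicity.}
If $\deg f<d$, then $(1+y)f$ has degree at most $d$, the same sign as $f$ on
$[0,1]$, and mean $-\int_0^1F>0$. This contradicts \eqref{eq:strict}. Since Step
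2 preserves the degree, \emph{every} extremal pair has degree exactly $d$.

Suppose that $f$ has a real or complex root outside $[0,1]$. Then $f=Qg$, where
$Q$ is non-constant and positive on $[0,1]$. We have $\int gw\ne0$, since
otherwise $(w,g)$ would be an extremal pair of smaller degree. For a small $\e$
of suitable sign, $(Q+\e)g$ has the same sign as $f$ on $[0,1]$ and positive
mean. This again contradicts \eqref{eq:strict}.

Finally, suppose that $f(1)=0$. Then $F(y)=O((1-y)^2)$. The polynomial $f/(1-y)$
has the same sign as $f$ on $[0,1)$, and its mean is
$-\int_0^1F(y)(1-y)^{-2}\,dy>0$, a third contradiction with \eqref{eq:strict}.

Thus $f(1)>0$, the leading coefficient of $f$ is positive, and its largest root
$r$ lies in $(0,1)$. As all its roots are real, $f$ is strictly increasing on
$[r,\infty)$.

\smallskip\noindent
\emph{Step 4: $\ell(1)=0$.}
Suppose that $\ell(1)>0$. Let $\rho$ equal $\ell$ on $[0,r]$ and decrease
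linearly from $\ell(r)$ to $0$ on $[r,b]$, where $b$ is chosen so that
$\widehat w=\rho^{n-1}$ has integral one. The choice $b=1$ would give too little
mass, so $b>1$. The slope of $\rho$ on $[r,b]$ is smaller than that of $\ell$,
since otherwise the mass would exceed one. Hence $\rho$ is concave, and
$\widehat w-w$ is negative on $(r,1)$ and positive on $(1,b)$. Therefore
\begin{equation*}
\int f\widehat w=\int_r^b\big(f-f(1)\big)(\widehat w-w)>0 .
\end{equation*}
But $\{f>0\}$ has probability $c$ under $\widehat w$ as well, contradicting
\eqref{eq:strict}.

\smallskip\noindent
\emph{Step 5: conclusion.}
We now know that $w=n(1-y)^{n-1}$. If $d$ is even, Step 3 shows that $f>0$ on
$(-\infty,0)$. Since $f$ is negative just to the right of $0$, this forces
$f(0)=0$. For either parity, then, $f=y^\alpha g$, where $g$ has degree $2k-1$
and positive leading coefficient. Lemma~\ref{lem:cone} gives
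$c\ge(1-x_{n,d})^n$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:convex}]
Lemma~\ref{lem:body} is \eqref{eq:body}. On a cone, let $y$ be the affine
function equal to $0$ on the base and $1$ at the apex. At a uniform point it has
density $n(1-y)^{n-1}$. The polynomial $y^\alpha P_k(y)^2/(y-x_{n,d})$ has
degree $d$ and, by orthogonality, mean zero. On $[0,1]$ it is positive exactly
when $y>x_{n,d}$. So \eqref{eq:body} is attained.

Now let $X$ have density $e^{-V}$ with $V$ convex. For large $N$, the closure of
\begin{equation*}
\big\{(x,z)\in\Rset^n\times\Rset^N:|z|\le1-V(x)/N\big\}
\end{equation*}
is a convex body. The $x$-component $X_N$ of a uniform point in it has density
proportional to $(1-V/N)_+^N$, a function that is at most $e^{-V}$ and converges
to it pointwise. Log-concave densities have finite moments and the level sets of
$f$ are null. Dominated convergence thus gives $\E f(X_N)\to\E f(X)$, and then
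\begin{equation*}
\Pr[f(X)>\E f(X)]=\lim_{N\to\infty}\Pr[f(X_N)>\E f(X_N)]
\ge\limsup_{N\to\infty}\,(1-x_{N,d})^N .
\end{equation*}
The moments of the weight $y^\alpha(1-y/N)_+^{N-1}$ on $[0,\infty)$ converge to
those of $y^\alpha e^{-y}$. So do its monic orthogonal polynomials, whence
$Nx_{N,d}\to\lambda_d$. This proves \eqref{eq:lc}. Equality holds for the
density $e^{-y}$ and the polynomial $y^\alpha L(y)^2/(y-\lambda_d)$, where $L$
is the orthogonal polynomial of degree $k$ for $y^\alpha e^{-y}$.\qed
\end{proof}

We end with two consequences. For fixed $p$, the probability that a binomial
exceeds its mean tends to $\frac12$ as the number of trials grows. The first
corollary identifies the number that replaces $\frac12$ for statistics of degree
$d$.

\begin{corollary}
\label{cor:bernoulli}
Let $X_1,\ldots,X_m$ be independent Bernoulli variables with parameter
$p\in(0,1)$, and let
\begin{equation*}
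U=\sum_{|I|\le d}a_I\prod_{i\in I}\frac{X_i-p}{\sqrt{p(1-p)}}
\end{equation*}
have variance one. Let $\tau=\max_i\sum_{I\ni i}a_I^2$ be the largest influence
of a trial. Then, for an absolute constant $C$,
\begin{equation*}
\Pr[U>\E U]\ge\gamma_d-Cd\,\big(p(1-p)\big)^{-1/6}\,\tau^{1/(8d)} .
\end{equation*}
For no $p$ and $d$ can $\gamma_d$ be replaced by a larger number.
\end{corollary}

\begin{proof}
We use the invariance principle \cite[Theorem 2.1]{MOO}. It concerns a
multilinear polynomial of degree $d$, with variance one and influences at most
$\tau$, in independent standardized variables whose third absolute moments are
at most $\beta$. It states that replacing the variables by standard Gaussians
changes the distribution function by at most $Cd\beta^{1/3}\tau^{1/(8d)}$. Here
we may take $\beta=(p(1-p))^{-1/2}$, and the replacement preserves the mean.
Theorem~\ref{th:gauss} gives the inequality.

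For the last assertion, evaluate the polynomial $g_d$ of \eqref{eq:extremal} at
the standardized sum of the $X_i$, and scale the result to have variance one.
The influences are equal and sum to at most $d$, so $\tau\le d/m$. The
standardized binomial converges to $Z$ in law and in moments, so
$\Pr[U>\E U]\to\gamma_d$ as $m\to\infty$.\qed
\end{proof}

The second corollary is the dual form of the theorems. It says how large a set
can always be avoided by a cubature formula with positive weights.

\begin{corollary}
Let $X$ have a Gaussian density, the uniform density on a convex body of
dimension $n\ge2$, or a log-concave density. Let $c$ be $\gamma_d$,
$(1-x_{n,d})^n$ or $e^{-\lambda_d}$, respectively. For every Borel set $A$ with
$\Pr[X\in A]<c$, some probability distribution on finitely many points outside
$A$ has the same moments as $X$ up to degree $d$. In each of the three classes,
this can fail when $\Pr[X\in A]=c$.
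\end{corollary}

\begin{proof}
Let $\Gamma(x)$ be the vector of all monomials in $x$ of degrees $1$ to $d$. If
there is no such distribution, then $\E\Gamma(X)$ is not in the convex hull of
$\{\Gamma(x):x\notin A\}$. A separating hyperplane gives a non-constant
polynomial $f$ of degree at most $d$ with $f\le\E f(X)$ outside $A$. The
theorems then give $\Pr[X\in A]\ge c$, a contradiction. For the last assertion,
take $X$ and $f$ attaining the bound, and let $A=\{f\ge\E f(X)\}$. Any
distribution outside $A$ gives $f$ too small a mean.\qed
\end{proof}

\section{Conclusion}

We have found, in every degree, the least probability with which a polynomial
exceeds its mean under a Gaussian law, on a convex body, and under a log-concave
law. In each case the minimum is attained by a polynomial in a single linear
coordinate. For Bernoulli trials our bound is exact only in the limit of small
influences, and we do not determine the exact constant without that assumption.

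\end{document}
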